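# Zielonka's Recursive Algorithm: the exact growth rate on solitaire games and tighter bounds in general

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazda and Willemse stated a lower bound of $\Omega(2^{n/3})\approx\Omega(1.26^n)$ for Zielonka's recursive algorithm on parity games with $n$ vertices, both with and without decomposition into strongly connected components. We sharpen the analysis of these two algorithms, taken without further heuristics. On solitaire games, the plain algorithm makes $6^{n/6}\approx 1.348^n$ calls in the worst case, up to a factor $O(n^2)$. On games that are both dull and nested solitaire it can make $\Omega(1.43^n)$ calls, and on every game it makes $O(1.53^n)$. With decomposition, the worst case lies between $\Omega(1.318^n)$ and $O(1.42^n)$, so decomposition improves the worst case by an exponential factor. If decomposition is combined with memoisation, $\Omega(2^{n/6})$ calls are still needed in the worst case.

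## 1 Introduction

A parity game is played by two players who push a token through a finite graph whose vertices carry priorities. The highest priority that recurs forever decides the winner. Many verification and synthesis problems reduce to these games, and fragments of the modal $\mu$-calculus give rise to special classes, such as the *dull*, *solitaire* and *nested solitaire* games [2].

The recursive algorithm of McNaughton [10] and Zielonka [13] is among the oldest methods for solving parity games, and among the most successful in practice [6]. Asymptotically it has been overtaken. There are quasi-polynomial algorithms [3], some obtained by truncating its recursion [9, 12], and a recent preprint announces polynomial bounds by other methods [14]. Yet the worst case of the classical algorithm is known only roughly. The standard upper bound is $O(2^n)$, see [8, 11]. Friedmann [5] gave the first exponential lower bound. Gazda and Willemse [7] raised it to $\Omega(2^{n/3})$, already for dull solitaire games. They stated the same bound for general games and the *optimised* algorithm, which decomposes the game into strongly connected components (SCCs) at every call. Benerecetti, Dell'Erba and Mogavero [1, Theorem 5.1] showed that the optimised algorithm can meet $\Omega(2^{\sqrt{n/3}})$ distinct subgames, so memoisation does not make it polynomial. We know of no better bounds in terms of $n$.

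We improve each of these bounds.

- In Section 4.1, we determine the growth rate of the plain algorithm on solitaire games. The worst-case number of calls is $\Omega(6^{n/6})$ and $O(n^2\,6^{n/6})$.
- In Section 4.2, we give dull, nested solitaire games on which the plain algorithm makes $\Omega(1.43^n)$ calls.
- In Section 5, we give games on which the optimised algorithm makes $\Omega(1.318^n)$ calls, and a variant in which it meets $\Omega(2^{n/6})$ distinct subgames.
- In Section 6, we prove that on every game the plain algorithm makes $O(1.53^n)$ calls and the optimised algorithm makes $O(1.42^n)$.

The second and fourth results separate the two algorithms. The third also repairs a gap: under the optimised algorithm, the family proposed in [7] yields only $O(1.18^n)$ calls, as we explain in Section 5.

Apart from the result on memoisation, all bounds concern the algorithms exactly as listed in [7]. In particular, priorities are not compressed, self-loops are not eliminated, and the second recursive call is made whenever the opponent wins a vertex in the first.

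**Outline.** Sections 2 and 3 recall the games and the two algorithms. Section 4 treats special games, Section 5 gives the lower bounds for the optimised algorithm, and Section 6 gives the general upper bounds. Section 7 lists what remains open.

## 2 Parity Games

The players are $0$ (even) and $1$ (odd), and $\bar p=1-p$ is the opponent of $p$.

**Definition 1.** A *parity game* is a finite directed graph in which every vertex has a successor, an owner in $\{0,1\}$ and a priority in $\mathbb N$. The owner of the current vertex chooses the next one. An infinite play is won by player $p$ if the highest priority occurring infinitely often has parity $p$.

Every vertex of a game $G$ is won by exactly one player, and positional strategies suffice [13]. We write $W_p(G)$ for the set of vertices won by $p$. The game is a *$p$-paradise* if $p$ wins all of it, and a *paradise* if one of the players does. A *$p$-dominion* is a set from which $p$ can win while keeping the play inside the set.

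A *subgame* is a set of vertices that induces a parity game; we identify it with that game. A cycle is *even* or *odd* according to its highest priority. An SCC is *final* if no edge leaves it.

**Special games.** A game is *dull* if no even cycle meets an odd cycle. It is *solitaire* if all vertices with more than one successor have the same owner. It is *nested solitaire* if this holds within the graph induced by each SCC.

## 3 Zielonka's Recursive Algorithm

**Definition 2.** The *attractor* $\mathit{Attr}_p(U)$ is the least superset of $U$ that contains every vertex of $p$ with a successor in it, and every vertex of $\bar p$ with all successors in it.

The complement of an attractor is a subgame. Both algorithms are built from the following *step* on a non-empty game $X$.

1. Let $U$ be the set of vertices of highest priority in $X$. Let $p$, the *top player*, be the parity of that priority.
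2. Let $A=\mathit{Attr}_p(U)$. Solve $L=X\setminus A$ recursively (the *first call*), and let $W=W_{\bar p}(L)$.
3. If $W=\emptyset$, then $p$ wins all of $X$. Otherwise let $B=\mathit{Attr}_{\bar p}(W)$, computed in $X$, and solve $R=X\setminus B$ recursively (the *second call*). Player $p$ wins $W_p(R)$, and $\bar p$ wins the rest of $X$.

The letters $U,A,L,W,B,R$ always refer to the step under discussion, with $B=\emptyset$ if $W=\emptyset$.

The plain algorithm, **Zielonka**, returns at once on the empty game and otherwise performs one step. The optimised algorithm, **Zielonka_SCC**, repeats the following until the game is empty: it picks a final SCC, performs a step on it, and removes each player's attractor to the part of that SCC which the player wins. On a strongly connected game, this loop runs once.

We write $T(G)$ and $T_{\rm scc}(G)$ for the total number of steps that the two algorithms perform on $G$. A run with $t$ steps has between $t$ and $2t+1$ calls, and the work per step is polynomial. Our lower bounds are witnessed by families whose sizes form arithmetic progressions.

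The following facts belong to the standard correctness proofs, see [6, 13].

**Lemma 1.** In a step on $X$, the set $W$ is a $\bar p$-dominion of $X$, and every vertex of $R$ has the same winner in $R$ as in $X$. In particular, if $X$ is a $p$-paradise, then so is $L$, and there is no second call. The components picked by the loop of Zielonka_SCC on $G$ are disjoint, and their vertices have the same winners as in $G$.

## 4 Solving Special Games

The optimised algorithm solves dull and nested solitaire games in polynomial time [7]. This section therefore concerns the plain algorithm.

### 4.1 Solitaire Games

We prove the upper bound first. Fix a solitaire game $G$ with $n$ vertices and highest priority $d$. The run is unaffected if we add one to all priorities and exchange the players, or if we change the owner of a vertex with a single successor. We may therefore assume that player 0 owns every vertex. In any subgame she then wins exactly the vertices that start an *even lasso*, that is, a path followed by an even cycle.

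**Lemma 2.** Let $X$ be a subgame with even top priority, and let $D=W_1(X)$. Then $W=D\setminus A$ and $B\subseteq D$, and every vertex of $D\cap A$ has a path inside $D$ to $U\cap B$. In particular, $L$ and $R$ share no vertex of $D$, and $B=D$ if $U\cap D=\emptyset$.

*Proof.* The set $A$ consists of the vertices that can reach $U$. Both $L$ and $D$ are closed under successors in $X$. Hence the winners in $L$ are as in $X$, which gives $W=D\setminus A$. Lemma 1 gives $B\subseteq D$.

Let $v\in D\cap A$. No cycle in $D$ meets $U$, since such a cycle would be even. So $v$ reaches some $t\in U$ from whose successors $U$ is unreachable. These successors lie in $W$, so $t\in B$. $\square$

**Lemma 3.** A second call made at an odd top priority takes at most $n$ steps.

*Proof.* At an odd top priority, every even cycle avoids $U$, hence avoids $A$, and so lies in $W$. Thus $R$ has no even cycle.

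We show by induction that $T(X)\le|X|$ for every subgame $X$ without even cycles. If the top priority is odd, there is no second call. If it is even, Lemma 2 applies with $D=X$. Then $L$ and $R$ are disjoint, and both miss the non-empty set $U\cap B$. $\square$

Delete these second calls, with their descendants, from the tree of calls. In the remaining *pruned tree*, a *fork* is a call with two children. Its top priority is even. For $-1\le q\le d+1$, a *$q$-call* is the first call on a branch whose game has no priority above $q$. The number of $q$-calls is one more than the number of forks with top priority above $q$.

The key observation is that a single sequence of sets describes player 0's winning region on all branches. Let $E_{d+1}$ be the set of all vertices and let $E_d=W_0(G)$. For $q=d,\dots,0$, define $E_{q-1}\subseteq E_q$ as follows.

- If $q$ is even, keep the vertices that have no path inside $E_q$ to a vertex of priority $q$.
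- If $q$ is odd, keep the vertices that start an even lasso inside $E_q$ avoiding priority $q$.

For $q\le d$, every vertex of $E_q$ has priority at most $q$ and starts an even lasso inside $E_q$. The *stage* of a vertex is the $q$ for which it lies in $E_q\setminus E_{q-1}$. A vertex is *released* if its stage is $d+1$, or if its stage is odd and exceeds its priority.

**Lemma 4.** Let $q\le d$, and let $X$ be a $q$-call or a call of the pruned tree with top priority $q$. Then $W_0(X)=X\cap E_q$, and $W_1(X)$ consists of the released vertices of $X$ whose stage exceeds $q$.

*Proof.* We show by downward induction on $q$ that

$$W_0(X)=X\cap E_q,\quad\text{and every path inside $E_q$ that starts in $X$ stays in $X$.}\tag{1}$$

This holds at the root. By Lemmas 1 and 2, it is preserved by second calls at an even priority $q$. Every $(q-1)$-call therefore has the form $X\setminus A$, where $X$ satisfies (1) and $A$ is the attractor of player $q\bmod 2$ to the possibly empty set of vertices of priority $q$ in $X$.

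Let $q$ be even. Then $X\setminus A$ is closed under successors in $X$, so its winners are as in $X$. A path inside $E_q$ that starts in $X\setminus A$ stays there, and so avoids priority $q$. Hence $(X\setminus A)\cap E_q\subseteq E_{q-1}$, and (1) follows for $q-1$.

Let $q$ be odd. A lasso in $X$ that avoids priority $q$ also avoids $A$. By (1), the even lassos of $X$ are exactly the even lassos of $E_q$ that start in $X$. Hence $W_0(X\setminus A)=X\cap E_{q-1}$, and (1) follows again.

In both cases, every vertex of stage $q$ that survives in $X\setminus A$ is released. This gives the description of $W_1$. $\square$

Let $K_q$ be the set of released vertices of stage $q$. Let $q_1>\dots>q_m$ be the stages for which $K_q$ contains a cycle, and put $q_0=\infty$ and $q_{m+1}=-1$. We define *classes* $F_0,C_1,F_1,\dots,C_m,F_m$, ordered as listed.

- $C_j$ consists of the vertices of $K_{q_j}$ that can reach a cycle inside $K_{q_j}$.
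- $F_j$ consists of the vertices with stage strictly between $q_{j+1}$ and $q_j$, together with $K_{q_{j+1}}\setminus C_{j+1}$ if $j<m$.

By the definition of $E_{q-1}$, the set $K_q$ has no even cycle and no edge into $E_{q-1}$. This gives the first two properties below. The third follows from Lemmas 2 and 4.

- **(P1)** An edge between released vertices never leads to a later class.
- **(P2)** Every cycle of released vertices is odd and lies inside some $C_j$.
- **(P3)** If $v\in K_q$, then no fork in the subtree of a $q$-call passes $v$ to both its children.

Let $u_j\ge1$ and $w_j$ be the numbers of vertices of odd and of even priority in $C_j$. Put $r_j=|F_j|$ and $g_j=\min(u_j,w_j+1)$. If $q_j\le d$, then $E_{q_j}$ contains a vertex of priority $q_j$, since otherwise nothing would be released at that stage. This vertex lies in no class. Therefore

$$\sum_{j=1}^m(1+u_j+w_j+r_j)\le n+1.\tag{2}$$

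**Proposition 1.** The pruned tree has at most $\prod_{j=1}^m(1+w_j+g_jr_j)$ leaves.

*Proof.* We charge every fork $X$ to a vertex of its set $U$. If $U\cap W_1(X)=\emptyset$, we call the fork *clearing* and choose any vertex of $U$. By Lemma 2, the second call of a clearing fork is a 0-paradise. Otherwise we choose a vertex of $U\cap B$ in the earliest possible class.

By Lemma 4, the vertex charged by a clearing fork is not released, and its stage equals the top priority of the fork. The vertex charged by any other fork is released, and its stage is higher than that priority. In the latter case it belongs to neither child. By (P3), a vertex of $K_q$ is therefore charged at most once in the subtree of each $q$-call.

Let $N_j$ be one plus the number of forks charged to classes before $C_j$, and let $N_{m+1}$ be the number of leaves. We show that $N_1=1$ and $N_{j+1}\le(1+w_j+g_jr_j)N_j$.

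*(a) Charges to $C_j$.* Forks with top priority above $q_j$ are charged to classes before $C_j$, so there are at most $N_j$ many $q_j$-calls. Only vertices of even priority are charged, so $C_j$ receives at most $w_jN_j$ charges. By (P3), for each $q<q_j$, a vertex of $C_j$ lies in at most $N_j$ many $q$-calls.

*(b) Live calls.* Say that a call is *live* if player 1 wins one of its vertices. We claim that for $q_{j+1}\le q<q_j$, at most $g_jN_j$ many $q$-calls are live.

A $q$-call $Y$ is determined by the last fork $X$ at which the branch to $Y$ takes the second call, or by the absence of such a fork. So at most $N_j$ many $q$-calls have $X$ absent or charged to a class before $C_j$. Consider any other live $q$-call $Y$. The top priority of its fork $X$ is below $q_j$.

By Lemma 4 and (P2), $Y$ contains an odd cycle lying in some $C_i$ with $i\le j$. Let $x$ be a vertex of odd priority on that cycle. Then $x\in W_1(X)$, and $x$ survives in the second call of $X$. So $X$ is not clearing, and Lemma 2 gives a path of released vertices from $x$ to some $t\in U\cap B$. By the charging rule, the class of $t$ is not before $C_j$. By (P1), the whole path lies in $C_j$. Hence $X$ is charged to $C_j$, and by (a) there are at most $w_jN_j$ such calls $Y$.

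For a second bound, fix a final SCC of the graph induced by $C_j$, and a vertex $x^*$ of highest priority in it. This vertex lies on a cycle, so its priority is odd. If $x=x^*$, then $t$ lies in the same SCC. That is impossible, since $t$ has the even top priority of $X$, which exceeds the priority of $x$. So $Y$ contains one of the other $u_j-1$ vertices of odd priority in $C_j$. By (a), there are at most $(u_j-1)N_j$ such calls $Y$. The claim follows, because $g_j=1+\min(w_j,u_j-1)$.

*(c) Charges to $F_j$.* Let $v\in F_j$ have stage $q$, so that $q_{j+1}\le q<q_j$. We claim that $v$ is charged at most once in the subtree of a $q$-call $Y$, and only if $Y$ contains a cycle of some $C_i$ with $i\le j$.

If $v$ is not released, it is charged only by clearing forks with top priority $q$. These are reached from $Y$ by second calls alone, so there is at most one. Such a fork is live, so it contains the required cycle. If $v$ is released, we saw that it is charged at most once. In the fork that charges it, $v$ reaches a cycle through vertices won by player 1. By (P1) and (P2), that cycle is as required.

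Thus $F_0$ is never charged, and $N_1=1$. For $j\ge1$, the cycle makes $Y$ live, so by (b) the class $F_j$ receives at most $r_jg_jN_j$ charges. Together with (a), this gives the recurrence. $\square$

**Theorem 1.** On solitaire games with $n$ vertices, Zielonka performs $O(n^2\,6^{n/6})$ steps.

*Proof.* Let $c=6^{1/6}$. Since $3/2<c^2<2$ and $4/3<c<3/2$, all positive integers $g,s$ satisfy $g\le2c^{2g-4}$ and $s\le3c^{s-3}$. Drop the index $j$ and take $s=r+w+2-g$. As $g\le w+1$ and $g\le u$, we obtain

$$1+w+gr\le gs\le c^{2g+s-1}\le c^{1+u+w+r}.$$

By Proposition 1 and (2), the pruned tree has at most $c^{n+1}$ leaves. It has depth at most $n$, and so contains at most $nc^{n+1}$ steps. By Lemma 3, each of these accounts for at most $n$ deleted steps. $\square$

The displayed inequality is an equality for $u=2$, $w=1$, $r=2$, which suggests a matching family. The game $\mathcal S^k$ is given in Table 1, and player 0 owns all its $6k+1$ vertices. The use of an odd self-loop that is cut off when a high vertex is removed comes from the family $\mathcal G$ of [7].

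*Table 1: The family $\mathcal S$; $1\le i\le k$.*

| Vertex | Priority | Successors |
|---|---|---|
| $s_i$ | $6i+5$ | $z$ |
| $t_i$ | $6i+4$ | $x_i$ |
| $f_i$ | $6i+2$ | $z$ |
| $f'_i$ | $6i$ | $z$ |
| $x_i$ | $1$ | $x_i,\ s_i$ |
| $y_i$ | $1$ | $y_i,\ t_i$ |
| $z$ | $0$ | $z$ |

**Proposition 2.** $T(\mathcal S^k)\ge6^k$.

*Proof.* We prove the bound for $\mathcal S^k\cup J$, where $J$ is any set of isolated self-loops of priority 1. The case $k=0$ is trivial.

For $k>0$, the first call removes only $s_k$, after which $x_k$ has only its loop. In the next step, $A=\{t_k,y_k\}$, $W=J\cup\{x_k\}$ and $B=W\cup\{t_k\}$. Both calls of this step are thus on games $\mathcal S^{k-1}\cup\{f_k,f'_k\}\cup J'$ with $J'\neq\emptyset$. In the first $J'=J\cup\{x_k\}$, and in the second $J'=\{y_k\}$.

In the steps at $f_k$ and $f'_k$, a first call removes just the top vertex, and a second call removes just $J'$. So $J'$ can be removed at $f_k$, at $f'_k$, or not at all. Altogether we find six disjoint subtrees whose roots have the form $\mathcal S^{k-1}\cup J''$. $\square$

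**Theorem 2.** The worst-case number of steps of Zielonka on solitaire games with $n$ vertices is $\Omega(6^{n/6})$ and $O(n^2\,6^{n/6})$.

### 4.2 Dull and Nested Solitaire Games

In a solitaire game, only the priorities of one parity cause costly branching. With two players both parities can, if the roles alternate from level to level as in [5, 7]. Write $p_i=i\bmod2$. The game $\mathcal D^k$ of Table 2 is the path

$$t_1\to b_1\to s_1\to a_1\to t_2\to\dots\to a_k$$

with self-loops added. It has $4k$ vertices. Its SCCs are single vertices, so it is dull and nested solitaire.

*Table 2: The family $\mathcal D$; $1\le i\le k$.*

| Vertex | Player | Priority | Successors |
|---|---|---|---|
| $t_i$ | $\bar p_i$ | $5i+2$ | $t_i,\ b_i$ |
| $b_i$ | $p_i$ | $5i-5$ | $b_i,\ s_i$ |
| $s_i$ | $p_i$ | $5i+4$ | $a_i$ |
| $a_i$ | $p_i$ | $5i-5$ | $a_i$, and $t_{i+1}$ if $i<k$ |

**Lemma 5.** In a subgame of $\mathcal D^k$, each maximal segment of the path is won by the player whose parity the priority of its last vertex has.

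*Proof.* This player moves forward whenever she can. The play then either reaches the last vertex or stays forever in a loop of her opponent. Every loop is losing for its owner. $\square$

**Proposition 3.** $T(\mathcal D^k)=\Omega(\mu^k)$, where $\mu=(3+\sqrt{29})/2$.

*Proof.* For $e\in\{0,1\}$, let $\delta_j(e)=T(\mathcal D^j\cup Y)$, where $Y$ consists of $e$ isolated self-loops of priority $5j$. Each of $a_{j+1}$ and $b_{j+1}$ can serve as such a loop.

Let $j\ge3$ and write $G=\mathcal D^{j-1}$. Lemma 5 yields the following three steps, all with top player $p_j$.

| Game | $U$ | First call | $W$ | Second call |
|---|---|---|---|---|
| $\mathcal D^j\cup Y$ | $\{s_j\}$ | $X_1=G\cup\{t_j,a_j\}\cup Y$ | $\{a_j\}$ | $X_2=G\cup\{t_j,b_j\}\cup Y$ |
| $X_1$ | $\{t_j\}$ | $G\cup\{a_j\}\cup Y$ | $\{a_j\}$ | $G\cup\{t_j\}\cup Y$ |
| $X_2$ | $\{t_j\}$ | $G\cup\{b_j\}\cup Y$ | $\{b_j\}$ | $\mathcal D^{j-2}\cup\{t_{j-1}\}\cup Y$ |

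In the first row, $A=\{s_j,b_j\}$ and $B=\{a_j,s_j\}$. In the last, $B=\{b_j,t_j,a_{j-1},s_{j-1},b_{j-1}\}$. Each attractor stops at a vertex of the other player that has a loop.

From the second calls of $X_1$ and $X_2$, first calls lead to $G$ and to $\mathcal D^{j-2}$, respectively. They cost at least $\delta_{j-1}(0)$ and $\delta_{j-2}(0)$.

The first calls of $X_1$ and $X_2$ have the form $G\cup\{x\}\cup Y$ with $x\in\{a_j,b_j\}$. If $e=0$, each costs $\delta_{j-1}(1)$. If $e=1$, then $U=A=Y$ and $W=B=\{x\}$. The two calls are then on $G\cup\{x\}$ and on $G\cup Y$, and the latter calls $G$. Summing up,

$$\delta_j(e)\ge(2e+1)\,\delta_{j-1}(0)+2\,\delta_{j-1}(1)+\delta_{j-2}(0).$$

Since $\mu^2=3\mu+5$, the function $(\mu+2e)\mu^j$ satisfies this recurrence with equality. A small positive multiple of it is below $\delta_j(e)$ for $j=1,2$, and hence for all $j$. $\square$

As $\mu^{1/4}=1.4309\ldots$, we obtain the following.

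**Theorem 3.** There are dull, nested solitaire games with $n$ vertices on which Zielonka performs $\Omega(1.43^n)$ steps.

In particular, Theorem 1 does not extend to nested solitaire games.

## 5 Tighter Lower Bounds for the Optimised Algorithm

We first explain why the family $\mathcal M$ of [7] does not suffice, using the vertex names of that paper. The final SCC of $\mathcal M^k$ is $\mathcal N^k=\mathcal M^k\setminus\{v_1\}$. For $k\ge4$, the step on $\mathcal N^k$ has

$$A=\{v_k\},\qquad W=\{u_k,w_k\},\qquad B=\{u_k,w_k,v_k,u_{k-1},v_{k-1}\}.$$

Its two calls are on $\mathcal N^{k-1}\cup\{u_k,w_k\}$ and $\mathcal N^{k-2}\cup\{w_{k-1}\}$, whose final SCCs are $\mathcal N^{k-1}$ and $\mathcal N^{k-2}$. The number of steps therefore grows like the Fibonacci numbers, and not like $2^k$. For $n=3k$ this is $O(1.18^n)$.

Our family $\mathcal H$ adapts $\mathcal D$ so that the relevant subgames stay strongly connected. The loop at $x\in\{a_i,b_i\}$ becomes a cycle through a new *primed* vertex $x'$, and two *hubs* $h_0,h_1$ are added. The game $\mathcal H^k$ has $6k+2$ vertices and is given in Table 3.

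*Table 3: The family $\mathcal H$; $1\le i\le k$.*

| Vertex | Player | Priority | Successors |
|---|---|---|---|
| $t_i$ | $\bar p_i$ | $7i+4$ | $h_0,\ b_i$ |
| $b_i$ | $p_i$ | $0$ | $b'_i,\ s_i$ |
| $s_i$ | $p_i$ | $7i+6$ | $a_i$ |
| $a_i$ | $p_i$ | $0$ | $a'_i$, and $t_{i+1}$ if $i<k$ |
| $a'_i$ | $\bar p_i$ | $7i-5$ | $a_i,\ h_{p_i}$ |
| $b'_i$ | $\bar p_i$ | $7i-7$ | $b_i,\ h_{p_i}$ |
| $h_0$ | $0$ | $0$ | $h_1$, and $a'_i,b'_i$ for all even $i$ |
| $h_1$ | $1$ | $0$ | $t_1$, and $a'_i,b'_i$ for all odd $i$ |

The *spine* is the path $h_0,h_1,t_1,b_1,s_1,a_1,t_2,\dots,a_k$. The priority of a primed vertex has the parity of its owner, and both its neighbours belong to the other player.

A *configuration* is a subgame consisting of two parts.

- The first is an initial segment of the spine that ends in some $t_j$, $b_j$ or $a_j$, together with the primed partners of its vertices. The next vertex of the spine is absent.
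- The second is any number of *extras*. An extra is a *single* $\{x'\}$ or a *pair* $[x]=\{x,x'\}$, where $x$ is a vertex $a_i$ or $b_i$ beyond the segment.

**Lemma 6.** Every configuration is strongly connected. An extra pair $[x]$ is won by the owner of $x'$. All other vertices are won by the player $r$ who does not own the last vertex of the segment.

*Proof.* The hub $h_0$ reaches the whole segment. Through the hubs it reaches all primed vertices, and through these all extras. Conversely, every vertex reaches a hub, and $h_1\to t_1\to h_0$.

In an extra pair $[x]$, the only successor of $x$ is $x'$. So the owner of $x'$ wins by always returning to $x$.

Let $r$ play as follows. On the segment she moves forward along the spine. From a vertex $x'$ she moves to $x$ if $x$ is present, and to the hub otherwise. Consider a play that starts outside the extra pairs of $\bar r$. After its first move, it never visits a primed vertex of $\bar r$. The position on the spine of its successive unprimed vertices decreases only along edges $t_i\to h_0$ chosen by $\bar r$. The priority of such a $t_i$ has parity $r$.

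Suppose such edges are taken infinitely often. Then the furthest spine vertex visited infinitely often is such a $t_i$, and no earlier spine vertex has a higher priority. The highest recurring priority is thus that of $t_i$ or that of a primed vertex of $r$. Otherwise, the play eventually alternates between one vertex of priority 0 and primed vertices of $r$. In both cases $r$ wins. $\square$

**Proposition 4.** $T_{\rm scc}(\mathcal H^k)=\Omega((21/4)^k)$.

*Proof.* For $e\in\{0,1,2\}$, let $\tau_j(e)$ be the least value of $T_{\rm scc}(\mathcal H^j\cup Y)$, where $Y$ consists of $e$ extras of level $j+1$. Their primed vertices belong to $p_j$, and have priorities between those of $s_{j-1}$ and $t_j$.

Let $j\ge3$ and write $G=\mathcal H^{j-1}$. All games below are configurations, so they are not decomposed, and Lemma 6 gives their winners. We obtain the following steps, all with top player $p_j$.

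| Game | $U$ | First call | $W$ | Second call |
|---|---|---|---|---|
| $\mathcal H^j\cup Y$ | $\{s_j\}$ | $X_1=G\cup\{t_j,b'_j\}\cup[a_j]\cup Y$ | $[a_j]$ | $X_2=G\cup\{t_j\}\cup[b_j]\cup Y$ |
| $X_1$ | $\{t_j\}$ | $G\cup\{b'_j\}\cup[a_j]\cup Y$ | $[a_j]$ | $G\cup\{t_j,b'_j\}\cup Y$ |
| $X_2$ | $\{t_j\}$ | $G\cup[b_j]\cup Y$ | $[b_j]$ | $\mathcal H^{j-2}\cup\{t_{j-1},a'_{j-1},b'_{j-1}\}\cup Y$ |

In the first row, $A=\{s_j,b_j\}$ and $B=[a_j]\cup\{s_j\}$. In the last, $B=[b_j]\cup\{t_j,a_{j-1},s_{j-1},b_{j-1}\}$. The attractors go no further, because each remaining predecessor belongs to the other player and has an escape. A hub escapes along the spine, a vertex $t_i$ or $x'$ escapes to a hub, and a vertex $a_i$ or $b_i$ escapes to its partner.

From the second calls of $X_1$ and $X_2$, first calls lead to $G\cup\{b'_j\}$ and to $\mathcal H^{j-2}\cup\{a'_{j-1},b'_{j-1}\}$, respectively. They cost at least $\tau_{j-1}(1)$ and $\tau_{j-2}(2)$.

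From the first call of $X_1$, first calls remove the extras of $Y$ one at a time and arrive at $G\cup\{b'_j\}\cup[a_j]$. Each of these $e$ steps has $W=B=[a_j]$, and from its second call, first calls lead to $G\cup\{b'_j\}$. The cost is thus at least $e\,\tau_{j-1}(1)+\tau_{j-1}(2)$. In the same way, the first call of $X_2$ costs at least $e\,\tau_{j-1}(0)+\tau_{j-1}(1)$. Therefore

$$\tau_j(e)\ge e\,\tau_{j-1}(0)+(e+2)\,\tau_{j-1}(1)+\tau_{j-1}(2)+\tau_{j-2}(2).$$

By induction, $\tau_j(e)\ge\varepsilon(17+8e)(21/4)^j$ for some $\varepsilon>0$, because

$$17e+25(e+2)+33+\tfrac{4}{21}\cdot33=42e+89+\tfrac27>42e+89+\tfrac14=\tfrac{21}{4}(17+8e).\qquad\square$$

As $(21/4)^{1/6}=1.3183\ldots$, we obtain a bound that implies the $\Omega(2^{n/3})$ stated in [7].

**Theorem 4.** There are games with $n$ vertices on which Zielonka_SCC performs $\Omega(1.318^n)$ steps.

To defeat memoisation, we follow the idea of [1] and let left-over vertices record the branch taken. In $\mathcal H$, the hubs keep these vertices in the same SCC at no further cost.

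**Theorem 5.** There are games with $n$ vertices on which Zielonka_SCC performs steps on $\Omega(2^{n/6})$ distinct subgames. It therefore needs that many steps even if it stores and reuses the solutions of all subgames.

*Proof.* In $\mathcal H^k$, give $s_i$ and $t_i$ priority $i+2$, and give $a'_i$ and $b'_i$ priority $\bar p_i$. The proof of Lemma 6 is unaffected.

Consider a configuration $\mathcal H^j\cup Y$ with $j\ge2$ and any set $Y$ of extras. Here $A=\{s_j,t_j,b_j\}$, so the first call is on

$$\mathcal H^{j-1}\cup\{b'_j\}\cup[a_j]\cup Y.$$

The set $W$ consists of the extra pairs won by $\bar p_j$, among them $[a_j]$, and $B=W\cup\{s_j\}$. The second call has $A=\{t_j\}$, and its own first call is on

$$\mathcal H^{j-1}\cup[b_j]\cup(Y\setminus W).$$

Both displayed games have the form we started from, with $j-1$ in place of $j$. The singles of the second are those of $Y$, and the first has $b'_j$ in addition. Descending from $j=k$ to $j=1$, we reach $2^{k-1}$ configurations with different sets of singles. $\square$

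## 6 Upper Bounds for Both Algorithms

The bound $O(2^n)$ allows both calls of every step to remove a single vertex. We show that this cannot persist. As is usual in the analysis of branching algorithms [4], we prove stronger bounds for favourable instances along with the general one.

We treat both algorithms at once. In this section $T$ counts the steps of either, and $\ell=1$ for Zielonka while $\ell=2$ for Zielonka_SCC. A *winning loop* of player $p$ is a vertex of $p$ with a self-loop and a priority of parity $p$.

**Lemma 7.** Consider a step on a game $X$ with at least two vertices, which is strongly connected if $\ell=2$. Suppose that $W\ne\emptyset$ and that $\bar p$ has no winning loop.

1. We have $|W|\ge\ell$. If $|W|=\ell$, the highest priority in $W$ has parity $\bar p$.
2. If $B\ne W$, then $B$ meets $A$.
3. If $B=W$ or $B=W\cup A$, then $R$ is a $p$-paradise.

*Proof.* (1) Fix a positional winning strategy of $\bar p$ on the dominion $W$. Let $Z\subseteq W$ be a final SCC of the graph of moves consistent with it. The highest priority in $Z$ has parity $\bar p$. If $Z$ is a single vertex, that vertex has a self-loop and is not a winning loop. So it belongs to $p$, and it has no other successor in $X$. For $\ell=2$ this contradicts strong connectivity. Hence $|Z|\ge\ell$, and both claims follow.

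(2) A vertex of $L$ that $\bar p$ attracts to $W$ in one move in $X$ is also attracted in $L$, and so already lies in $W$. The first vertex added to $W$ therefore lies in $A$.

(3) The set $L\setminus W$ is a $p$-dominion of $L$, which settles the case $B=W\cup A$. If $B=W$, let $p$ use her winning strategy on $L\setminus W$ and her attractor strategy on $A\setminus U$. A play in $R$ then visits $U$ infinitely often or eventually stays in $L\setminus W$. She wins in both cases. $\square$

The next lemma says that the highest vertices of a paradise cause no branching if they favour its winner.

**Lemma 8.** Let $X$ be a $p$-paradise. Let $Y\subseteq X$ consist of vertices whose priorities have parity $p$ and are at least as high as all priorities in $X\setminus Y$. Then $T(X)\le|Y|+\sum_iT(X_i)$ for some disjoint non-empty $p$-paradises $X_i\subseteq X\setminus Y$.

*Proof.* We use induction on $|X|$; the case $Y=\emptyset$ is trivial. If $X$ is decomposed into smaller components, these are disjoint $p$-paradises by Lemma 1, and we apply the hypothesis to each. Otherwise the step on $X$ has top player $p$. By Lemma 1, $T(X)=1+T(L)$ and $L$ is a $p$-paradise. As $L$ misses a vertex of $Y$, the hypothesis for $L$ and $Y\cap L$ gives the claim. $\square$

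**Theorem 6.** On games with $n$ vertices, Zielonka performs $O(1.53^n)$ steps and Zielonka_SCC performs $O(1.42^n)$ steps.

*Proof.* Let $(c,\alpha,\beta)=(1.53,\,0.91,\,0.933)$ if $\ell=1$, and $(1.42,\,0.935,\,0.951)$ if $\ell=2$. With $\lambda=1/c$, we have

$$\tfrac54\lambda<\alpha,\qquad\lambda+\alpha\lambda^{\ell+2}<\alpha,\qquad\lambda+\lambda^{\ell+2}<\beta,\qquad\beta\lambda+\alpha\lambda^{\ell+1}<1.\tag{3}$$

Indeed, the left-hand sides are below $0.82$, $0.908$, $0.9329$, $0.999$ for $\ell=1$, and below $0.89$, $0.9342$, $0.9502$, $0.997$ for $\ell=2$. We also use

$$\lambda^2+\theta\lambda^{\ell+1}\le\lambda+\theta\lambda^{\ell+2}\qquad(0\le\theta\le1).\tag{4}$$

Let $\sigma(G)\le2$ be the number of players who have a winning loop in $G$. It cannot increase in a subgame. For a game $G$ with $n$ vertices, put $\Phi=\gamma\,4^{\sigma(G)}c^n$, where $\gamma\ge1$ is a constant. We prove by induction on $n$ that

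- **(a)** $T(G)\le\Phi$;
- **(b)** $T(G)\le\beta\Phi$ if the top player wins at most $\ell$ vertices;
- **(c)** $T(G)\le\alpha\Phi$ if $G$ is a paradise.

Choose $n_0\ge12$ so that the inequalities (3) survive adding $3c^{-n_0}$ to their left-hand sides. Choose $\gamma$ so that (a)–(c) hold for all $n<n_0$. Now let $n\ge n_0$. By convexity, $c^m\le m\,c^N/N$ whenever $1\le m\le N$ and $N\ge7$.

Suppose first that $\ell=2$ and $G$ is not strongly connected. The components picked are disjoint and have at most $n-1$ vertices each. So $T(G)\le\frac{n}{n-1}\lambda\Phi\le\alpha\Phi$. Otherwise the algorithm performs a step on $G$ itself, and there are three cases.

*Case 1: $W=\emptyset$, or $\bar p$ has a winning loop.* Winning loops of $\bar p$ avoid $A$ and lie in $W$. So either there is no second call or $\sigma(R)<\sigma(G)$. Hence $T(G)\le1+\frac54\lambda\Phi\le\alpha\Phi$.

In the remaining cases, Lemma 7 applies.

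*Case 2: $B\ne W$ and $B\ne W\cup A$.* If $|A|\ge2$, we use $|B|\ge\ell+1$. If $|A|=1$, then $B$ strictly contains $W\cup A$, so $|B|\ge\ell+2$. By (4),

$$T(G)\le1+(\lambda+\theta\lambda^{\ell+2})\Phi$$

with $\theta=1$. If $G$ is a paradise, so is $R$, and we may take $\theta=\alpha$. Now (3) gives (a)–(c).

*Case 3: $B=W$ or $B=W\cup A$.* Then $R$ is a $p$-paradise. Suppose $Y\subseteq R$ is as in Lemma 8 and $|R\setminus Y|\le n-r$, where $1\le r\le4$. Then (c) and convexity give

$$T(R)\le|Y|+\alpha\lambda^r\Phi.$$

Let $Y$ consist of one vertex of $U$ if $B=W$, and let it be empty otherwise. In both cases $|R\setminus Y|\le n-|W|-1$.

- If $|A|\ge2$, then $T(G)\le2+(\lambda^2+\alpha\lambda^{\ell+1})\Phi\le\alpha\Phi$.
- If $|A|=1$ and $|W|>\ell$, then $T(G)\le2+(\lambda+\alpha\lambda^{\ell+2})\Phi\le\alpha\Phi$.
- Let $|A|=1$ and $|W|=\ell$, and let $p$ be the top player of $L$. By Lemma 7(1), a vertex of highest priority in $L$ lies outside $W$, so we may add it to $Y$. Then $T(G)\le3+(\lambda+\alpha\lambda^{\ell+2})\Phi\le\alpha\Phi$.
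- Let $|A|=1$ and $|W|=\ell$, and let $\bar p$ be the top player of $L$. Then (b) applies to $L$, so $T(G)\le2+(\beta\lambda+\alpha\lambda^{\ell+1})\Phi\le\Phi$. In $G$, player $\bar p$ wins $W$, and $p$ wins at least $n-\ell-1>\ell$ vertices. So only (a) is required.

This completes the induction. $\square$

Theorems 3 and 6 together separate the two algorithms.

**Corollary 1.** The worst-case number of steps over all games with at most $n$ vertices is exponentially smaller for Zielonka_SCC than for Zielonka.

## 7 Conclusions

On solitaire games, the worst-case growth rate of Zielonka's algorithm is exactly $6^{1/6}$ per vertex. On general games we have not determined the rate. It lies between $1.43$ and $1.53$ for the plain algorithm, and between $1.318$ and $1.42$ for the optimised one. These intervals are disjoint. Thus SCC decomposition, which was known to help in practice [6] and on special games [7], also improves the worst case over all games.

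Closing either interval remains open. The families $\mathcal S$, $\mathcal D$ and $\mathcal H$ use consecutive priorities of equal parity, and second calls with $B=W$. It would be interesting to know the exact rates for implementations that merge such priorities or skip such calls.
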